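# Abelian Neural Networks at Every Input Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An Abelian semigroup operation defines a function on multisets of every size. We ask when a single Abelian neural network, allowed finitely many extra coordinates, approximates this function on all sizes at once. We answer the question for every Hölder continuous operation on a compact subset of $\mathbb R^d$. Abelian group networks, Abelian semigroup networks and DeepSets succeed if and only if the semigroup contains no nontrivial connected subgroup. The complex version of the Abelian semigroup network always succeeds. We also prove a size-generalization bound that does not grow with the size. If two bounded Lipschitz operations agree within $\epsilon$ on pairs and on repeated copies of one element, then they agree within $O(\epsilon\log(1/\epsilon))$ on all multisets, and this rate is optimal.

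## 1 Introduction

Most universal approximation theorems for multiset models fix the size of the input. This restriction is essential for general targets: DeepSets (Zaheer et al., 2017) needs a latent dimension that grows with the size (Wagstaff et al., 2022). A model that is meant to generalize to larger inputs must therefore rely on some structure in its target.

Abe, Maehara and Sato (2021) proposed such a structure. Their targets are the *folds* $x_1\circ\cdots\circ x_n$ of an associative and commutative operation. Their two models, the Abelian group network (AGN) and the Abelian semigroup network (ASN), conjugate addition and elementwise multiplication by an invertible map. They proved that the AGN is universal for Abelian Lie group operations on $\mathbb R^d$, and they bounded its error on $n$ elements by a polynomial in $n$. They left the expressive power of the ASN open and gave no size-generalization bound for it.

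A fold is determined by one binary operation, however large its input. This suggests the following question.

> For which Abelian semigroups is there one network whose error is small on multisets of all sizes simultaneously?

We consider bounded operations, for which a uniform absolute error is a natural requirement, and we allow the input to be padded with zeros. The operation only needs to be Hölder continuous, so maxima, truncated sums and associative operations computed by ReLU networks are included.

The answer depends only on the subgroups of the target. The AGN and the ASN turn out to have the same power. Failure of cancellation and the absence of inverses never obstruct the group network. The only obstruction is a connected subgroup, such as a circle, and it disappears when the ASN is taken over the complex numbers.

The main tool is a sparsification lemma: up to an error $\epsilon$, every fold can be rewritten using only $O(\log(1/\epsilon))$ of its distinct elements. The same lemma gives a sharp size-generalization theorem that covers both architectures.

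## 2 Preliminaries and Related Work

### 2.1 Definitions

#### 2.1.1 Notations

We write $\mathbb N^S$ for the set of nonempty finite multisets over $S$, and $|X|$ for the size of $X$. The fold of $X=\{x_1,\dots,x_n\}$ is $F(X)=x_1\circ\cdots\circ x_n$. For a scalar or vector function $\phi$ on $S$, we put
$$\Sigma_\phi(X)=\sum_{x\in X}\phi(x),\qquad \Pi_\phi(X)=\prod_{x\in X}\phi(x),$$
where products of vectors are elementwise. The closed complex unit disc is $\mathbb D$, the unit circle is $\mathbb T$, and $a_+=\max(a,0)$.

#### 2.1.2 Universality

A class of models approximates $F$ *size-uniformly* if, for every $\epsilon>0$, it contains a model $f$ with
$$\sup_{X\in\mathbb N^S}\|f(X)-F(X)\|<\epsilon .$$
The width of $f$ may depend on $S$ and $\epsilon$, but the same $f$ must serve for all sizes.

#### 2.1.3 Basic Algebra

A *Hölder semigroup* is a nonempty compact set $S\subset\mathbb R^d$ with an associative and commutative operation such that, for some $C>0$ and $\alpha\in(0,1]$,
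$$\|x\circ z-y\circ z\|\le C\|x-y\|^\alpha\qquad(x,y,z\in S).$$
An element $e$ is *idempotent* if $e\circ e=e$. A *subgroup* is a subset that is a group under $\circ$. Its identity may be any idempotent, and it is *trivial* if it has one element.

We use the following standard facts (Carruth et al., 1983; Hewitt and Ross, 1963).

- A nonempty compact topological semigroup contains an idempotent. The closure of any of its subgroups is a compact topological group. So is the set of invertible elements of a compact monoid.
- The continuous characters of a compact Abelian group separate its points. If the group is totally disconnected, each character has finite image. If it is connected and nontrivial, it receives a nonconstant continuous homomorphism from $\mathbb R$.

### 2.2 Pooling Networks and Invertible Networks

A *pooling network* with $D$ channels applies a continuous encoder $\phi:S\to\mathbb R^D$ to each element, pools each coordinate, and applies a continuous readout $\rho:\mathbb R^D\to\mathbb R^d$. Sum pooling gives DeepSets, $\rho(\Sigma_\phi(X))$. Product pooling gives $\rho(\Pi_\phi(X))$, which we also consider over $\mathbb C$.

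The *padded AGN* and the *padded ASN* of width $D\ge d$ are
$$f(X)=\pi\,\Phi^{-1}\Big(\sum_{x\in X}\Phi(x,0)\Big),\qquad f(X)=\pi\,\Phi^{-1}\Big(\prod_{x\in X}\Phi(x,0)\Big),$$
where $\Phi$ is a homeomorphism of $\mathbb R^D$ and $\pi$ returns the first $d$ coordinates. The models of Abe et al. (2021) have $D=d$. Zero padding is a familiar way to enlarge the class of invertible networks (Zhang et al., 2020).

As in the theory of latent dimension for DeepSets, the component maps are arbitrary continuous functions. Section 3.2 comments on replacing them by multilayer perceptrons.

### 2.3 Related Work

#### 2.3.1 Algebraic Structures in Neural Networks

Ong and Veličković (2022) characterized the exact simulation of one commutative monoid by another through homomorphisms from submonoids, without a continuity requirement.

Complex product pooling was proposed by DeBenedetto and Chiang (2020), whose work is the closest precedent for Theorem 1. They approximate weighted multiset automata over a finite alphabet by diagonal complex automata. Outside the nilpotent case, their relative error bound grows linearly with the size. Our targets are nonlinear operations that may have a continuum of inputs, and our error is uniform in the size.

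#### 2.3.2 Expressive Power and Size Generalization

Wagstaff et al. (2022) and Syed et al. (2026) proved lower bounds on the latent dimension needed for general targets of a given size.

For unbounded size, Bueno and Hylton (2021) characterized max pooling and mean pooling by uniform continuity in the Hausdorff and Wasserstein metrics. Tokar and Sanner (2026) obtained Wasserstein universality for pooling through an invertible network. Yao et al. (2026) proved universality on compact sets of sequences and of measures. These results do not cover general folds. For example, $\{x\}$ and $\{x,x\}$ have the same support and empirical measure, and the family of all multisets is unbounded in $\ell_p$.

Rosenbluth et al. (2023) showed that sum pooling approximates the maximum size-uniformly on bounded inputs. Theorem 2 determines all the Hölder operations for which this is possible.

#### 2.3.3 Sources of the Proof Techniques

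Our sparsification lemma is a metric version of the exchange argument of Eisenbrand and Shmonin (2006) for integer cones. The escape rate in Appendix A.2 is modeled on the escape norms that originate in Gleason (1952). The phase construction there adapts the homogenization of almost additive functions (Hyers, 1941). The lower bound uses a theorem of Stromquist and Woodall (1985), and Proposition 2 uses a variant of a semilattice of Lawson (1970).

## 3 Proposed Methods

We first reduce padded networks to pooling networks. We then treat the complex ASN, the real networks, and size generalization.

### 3.1 Motivation on Padding

A padded network is clearly a pooling network. The converse also holds, so the requirement that encoder and decoder be mutually inverse costs nothing.

**Proposition 1 (Padding).** *For every sum-pooling network $f$ with $D$ channels, some padded AGN of width $D+2d+1$ equals $F$ on singletons and $f$ on all other multisets. The same holds for real or complex product pooling and padded ASNs over the same field. Moreover, every sum-pooling network is a real product-pooling network with one more channel.*

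*Proof.* Extend $\phi$ continuously to the ambient space, and put
$$\phi'(x)=(\phi(x),x,2),\qquad \rho'(z,y,c)=\rho(z)+(3-|c|)_+\,(y-\rho(z)).$$
Under either pooling, the last channel is $2$ on singletons and at least $4$ otherwise. Hence the new network is exact on singletons and equals $f$ elsewhere. Define
$$\Phi(u,v)=\big(u-\rho'(v+\phi'(u)),\ v+\phi'(u)\big).$$
This is a composition of two additive coupling layers (Dinh et al., 2015). We have $\Phi(x,0)=(0,\phi'(x))$, and the first block of $\Phi^{-1}(0,b)$ is $\rho'(b)$. This proves the first two claims.

For the last claim, multiply the features $(\exp\phi,2)$. The attainable vectors $(\exp\Sigma_\phi(X),2^{|X|})$ form a closed set, because each size contributes a compact set and the last coordinate tends to infinity. Extend $(z,c)\mapsto\rho(\log z)$ from this set by Tietze's theorem. ∎

### 3.2 Complex Abelian Semigroup Network

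The *complex ASN* is the padded ASN in which $\Phi$ is a homeomorphism of $\mathbb C^D$ and $\pi$ also takes real parts.

**Theorem 1 (Size-Uniform Universality).** *For every Hölder semigroup $S$ and every $\epsilon>0$, there are an integer $D$, a continuous map $\phi:S\to\mathbb D^D$ and a matrix $W\in\mathbb C^{d\times D}$ such that*
$$\sup_{X\in\mathbb N^S}\big\|F(X)-\operatorname{Re}\big(W\,\Pi_\phi(X)\big)\big\|<\epsilon .$$
*In particular, complex ASNs approximate $F$ size-uniformly.*

The proof is in Appendices A.1–A.4. If $S$ is a group, its characters can serve as the channels. This approach fails for semigroups: every continuous homomorphism from $([0,1],\max)$ to $\mathbb D$ is constant. Our channels instead record how fast the powers of an element leave a subgroup, along which path they leave, and how they rotate before leaving.

For any prescribed maximum size $n$, we can replace $\phi$ by a multilayer perceptron without changing $D$ or $W$. Indeed, an error $\delta$ in a channel changes its product by at most $(1+\delta)^n-1$. Thus only the accuracy of the encoder has to depend on $n$.

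The Hölder condition cannot be weakened to continuity, as Appendix A.7 shows.

**Proposition 2 (Continuity Is Not Enough).** *There is a continuous Abelian semigroup operation on a compact set $S\subset\mathbb R^2$ such that every model $\rho(\Pi_\phi(X))$, with $\phi:S\to\mathbb D^D$ and $\rho$ continuous, has worst-case error at least $1/2$.*

### 3.3 Real Abelian Networks

We now characterize the targets of the original architectures.

**Theorem 2 (Characterization for Real Networks).** *For a Hölder semigroup $S$, the following are equivalent.*

1. *$S$ has no nontrivial connected subgroup.*
2. *DeepSets approximates $F$ size-uniformly.*
3. *Padded AGNs approximate $F$ size-uniformly.*
4. *Real padded ASNs approximate $F$ size-uniformly.*

*If these conditions fail, there is $\epsilon_0>0$, depending only on $S$, with the following property. Every real pooling network with $D$ channels, each pooled by a sum, a product or a maximum, has error at least $\epsilon_0$ on some multiset of size $D+1$.*

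Appendix A.5 gives the proof. For small fixed accuracy, the theorem leaves no intermediate growth rate. Either one width works for all sizes, or inputs of size up to $n$ require at least $n$ channels.

Product pooling can overflow unless the features have modulus at most one. Under this constraint, finite subgroups also matter.

**Theorem 3 (Characterization for Bounded Real Features).** *Let $S$ be a Hölder semigroup.*

1. *Product pooling with features in $[0,1]$ approximates $F$ size-uniformly if and only if every subgroup of $S$ is trivial.*
2. *Product pooling with features in $[-1,1]$ does so if and only if every element of every subgroup has order at most two.*

*In both cases a linear readout suffices.*

Appendix A.6 gives the proof.

### 3.4 Size Generalization

We next ask how to certify that a given model is accurate on large inputs. Small inputs alone cannot do this. On $[0,1]$, the operations $\min(1,x+y)$ and $\min(1,x+y+\epsilon)$ agree within $\epsilon$ on pairs, but differ by $1$ on sufficiently many zeros.

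This example fails on copies of a single element. The next theorem shows that these are the only large inputs that need checking.

**Theorem 4 (Size Generalization from Pairs and Powers).** *Let $\mathcal K\subset S\subset M\subset\mathbb R^d$. Let $(S,\circ)$ and $(M,*)$ be Abelian semigroups, not necessarily compact, with folds $F$ and $F_*$. Assume that all translations $x\mapsto x\circ z$ and $x\mapsto x*z$ are $L$-Lipschitz, where $L\ge1$. Fix $n$, and assume that both folds have norm at most $R$ on multisets of at most $n$ elements of $\mathcal K$. Let $0<\epsilon\le R$ and suppose that*

1. *$\|x\circ y-x*y\|\le\epsilon$ for all $x,y\in S$ of norm at most $R$;*
2. *$\|F(X)-F_*(X)\|\le\epsilon$ whenever $X$ consists of $2^j\le n$ copies of one element of $\mathcal K$.*

*Then every multiset $X$ of at most $n$ elements of $\mathcal K$ satisfies*
$$\|F(X)-F_*(X)\|\le(2K+1)L\epsilon,\qquad K=\Big\lceil4d\log_2\frac{24dLR}{\epsilon}\Big\rceil .$$
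*The dependence on $\epsilon$ is optimal. With $d=2$, $L=6$ and $R=1$, an error of at least $\frac14\epsilon\ln(1/\epsilon)$ occurs for arbitrarily small $\epsilon$.*

Appendix A.8 gives the proof. Suppose that $\Phi$ and $\Phi^{-1}$ have Lipschitz constants $K_1$ and $K_2$. Then the translations of the unpadded AGN are $K_1K_2$-Lipschitz on $M=\mathbb R^d$, and those of the ASN are $K_1K_2$-Lipschitz on $M=\Phi^{-1}([-1,1]^d)$. The theorem therefore applies to both models.

For bounded semigroups, the bound is independent of $n$. If only $\mathcal K$ is bounded, we can take $R=O(n)$, since $\|z\circ y\circ x-z\circ y\|\le L\|y\circ x-y\|$ and likewise for $*$. The error is then $O(\epsilon\log(n/\epsilon))$.

For comparison, Abe et al. (2021) assume accuracy only on sizes up to about $a$, and obtain a bound of order $\epsilon\,n^{1+\log_a(K_1K_2)}$ for the AGN. The improvement comes from condition 2, which requires $\log_2n$ squarings of each input.

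## 4 Examples

Table 1 applies Theorems 1–3 to some familiar operations.

**Table 1.** Size-uniform approximability.

| Operation | Largest subgroup | Product in $[0,1]$ | Product in $[-1,1]$ | AGN, ASN, DeepSets | Complex ASN |
|---|---|:-:|:-:|:-:|:-:|
| $\max(x,y)$ or $\min(1,x+y)$ on $[0,1]$ | trivial | ✓ | ✓ | ✓ | ✓ |
| Keeping the two smallest values in $[0,1]$ | trivial | ✓ | ✓ | ✓ | ✓ |
| $xy$ on $[-1,1]$ | order 2 | – | ✓ | ✓ | ✓ |
| $x+y+xy/2$ on $[-4,0]$ | order 2 | – | ✓ | ✓ | ✓ |
| Addition of digits modulo 10 | order 10 | – | – | ✓ | ✓ |
| Multiplication on $\mathbb T$ or $\mathbb D$ | circle | – | – | – | ✓ |

The second row is the second-minimum task, on which Ong and Veličković (2022) found that fixed aggregators perform poorly. The table shows that sum pooling itself does not limit the attainable accuracy there.

When $d=1$, Theorem 2 always applies positively. A nontrivial compact connected subgroup would be a closed interval, which is impossible because a topological group is homogeneous.

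## 5 Conclusion and Future Work

For Hölder operations on compact subsets of Euclidean space, the subgroups determine which Abelian networks can be accurate on all input sizes. Real networks fail exactly when there is a nontrivial connected subgroup, and the complex ASN never fails. For Lipschitz operations, accuracy on pairs and powers controls all inputs, with an optimal logarithmic loss.

Theorems 1–3 concern representation and make no claim about training. Their proof uses compactness and gives no explicit bound on the width in terms of $\epsilon$. Finding such a bound remains open. We also do not know whether Theorem 2, which permits unbounded features, holds for all continuous operations.

## A Proofs

We write the operation multiplicatively. In a monoid, the empty product is $1$.

### A.1 Sparsification

A pseudometric $\Delta$ on an Abelian semigroup is *subinvariant* if $\Delta(xz,yz)\le\Delta(x,y)$. This implies $\Delta(\prod a_i,\prod b_i)\le\sum\Delta(a_i,b_i)$.

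A set is *$(A,m)$-small* if every list of $N\ge2$ of its elements has two entries within distance $AN^{-1/m}$. By comparing volumes, a ball of radius $R$ in an $m$-dimensional normed space is $(4R,m)$-small.

**Lemma 1 (Sparsification).** *Let $M$ be an Abelian semigroup with a subinvariant pseudometric. Let $x_1,\dots,x_n\in M$ and $w_1,\dots,w_n\in\mathbb R$. Suppose either that $M$ is $(A,m)$-small, or that all $w_i=1$ and the products of at most $n$ of the $x_i$, with repetition allowed, form an $(A,m)$-small set. For $\delta>0$, put*
$$K(\delta)=\max\{1,\lceil2m\log_2(3Am/\delta)\rceil\}.$$
*There are $k_i\in\{0,1,2,4,8,\dots\}$, of which at least one and at most $K(\delta)$ are nonzero, such that*
$$\Delta\Big(\prod x_i,\prod x_i^{k_i}\Big)\le\delta,\qquad\sum k_iw_i\le\sum w_i .$$

*Proof.* Start with all $k_i=1$. Suppose that $J=\{i:k_i\ne0\}$ has $q>K(\delta)$ elements. For $I\subset J$, write $y_I=\prod_{i\in I}x_i^{k_i}$.

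There are at least $2^{q/2}$ subsets of size $\lfloor q/2\rfloor$. Hence two distinct ones satisfy $\Delta(y_I,y_{I'})\le A2^{-q/(2m)}$. Name them so that $\sum_{I'}k_iw_i\le\sum_Ik_iw_i$, and replace the current product $y_Iy_{J\setminus I}$ by $y_{I'}y_{J\setminus I}$.

This sets $k_i=0$ on the nonempty set $I\setminus I'$ and doubles $k_i$ on $I'\setminus I$. The support shrinks and the total weight does not increase. In particular, under the second hypothesis we always have $\sum k_i\le n$, so the products $y_I$ stay in the small set.

Repeat until $q\le K(\delta)$. Each value of $q$ occurs at most once, so the total error is at most
$$\sum_{q>K(\delta)}A2^{-q/(2m)}\le3Am\,2^{-K(\delta)/(2m)}\le\delta.\qquad∎$$

A *Hölder monoid* will mean an Abelian monoid on a bounded subset of a Euclidean space, with a subinvariant pseudometric satisfying $\Delta(x,y)\le\min\{1,C\|x-y\|^\alpha\}$ for some $C,\alpha>0$. It is $(A,m)$-small for some $A$ and $m$. Its Cartesian square, with the maximum pseudometric, is again a Hölder monoid.

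**Lemma 2 (Comparison by Powers).** *For each Hölder monoid there is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, that has the following property. If $\eta>0$, $w_i\ge0$ and*
$$\Delta(a_i^k,b_i^k)\le\eta+kw_i\qquad\text{for all }i\text{ and all }k\ge1,$$
*then $\Delta(\prod a_i,\prod b_i)\le\omega(\eta)+\sum w_i$.*

*Proof.* Apply Lemma 1 to the pairs $(a_i,b_i)$ with $\delta=\eta$. We obtain
$$\Delta\Big(\prod a_i,\prod b_i\Big)\le2\eta+\sum_{k_i\ne0}(\eta+k_iw_i)\le(K(\eta)+2)\eta+\sum w_i .$$
Take $\omega(\eta)=(K(\eta)+2)\eta$. ∎

### A.2 Escape Rates and Phases

In this subsection and the next, $T$ is a compact Hölder monoid in which $\Delta$ is a metric inducing the topology. Let $H$ be its group of invertible elements, and write $|x|=\Delta(x,H)$ for $x\in T$. The group $H$ acts by isometries, and $|xy|\le|x|+|y|$.

For $r>0$, define the *escape rate*
$$v_r(x)=\sup_{k\ge1}\frac{(|x^k|-r)_+}{rk}.$$
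The $k$-th term is at most $1/(rk)$. Hence $v_r$ is continuous, and the supremum is attained. By definition,
$$|x^k|\le r\,(1+kv_r(x)).\tag{1}$$

**Lemma 3 (Phases).** *Let $\chi$ be a continuous character of $H$ and let $\eta>0$. For all sufficiently small $r$, there is a continuous map $\theta:\{v_r\le1\}\to\mathbb T$ such that*
$$|\theta(x)^k-\chi(u)|\le\eta$$
*whenever $k\ge1$, $kv_r(x)\le1$, $u\in H$ and $\Delta(x^k,u)\le2r$. If $\chi(H)$ is finite, $\theta$ can be chosen with values in $\chi(H)$.*

*Proof.* Fix $0<\delta\le\min(1,\eta/3)$. Extend $\chi$ to a continuous $\mathbb T$-valued map $\tilde\chi$ on a closed neighborhood of $H$. If $\chi(H)$ is finite of order $q$, choose $\tilde\chi$ with values in $\chi(H)$ and take $\delta<2\pi/q$.

For small $r$, uniform continuity gives two properties. First, $|\tilde\chi(y)-\chi(u)|\le\delta$ when $u\in H$ and $\Delta(y,u)\le2r$. Second, the function
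$$c(y,z)=\operatorname{Arg}\frac{\tilde\chi(yz)}{\tilde\chi(y)\tilde\chi(z)}$$
is defined, continuous and at most $\delta$ in absolute value when $|y|,|z|\le3r$.

Let $v_r(x)\le1$ and put $\tau=1/v_r(x)\in[1,\infty]$. By (1), we have $|x^k|\le3r$ for integers $1\le k\le\tau+1$. For these $k$, put $a_k=\sum_{j=1}^{k-1}c(x^j,x)$, so that
$$\tilde\chi(x^k)=\tilde\chi(x)^k\exp(ia_k).$$
Within this range of exponents,
$$c(x^k,x^l)+c(x^{k+l},x)=c(x^l,x)+c(x^k,x^{l+1}),$$
because the two sides agree modulo $2\pi$ and $4\delta<2\pi$. Induction on $l$ gives $a_{k+l}=a_k+a_l+c(x^k,x^l)$. It follows that
$$|la_k-ka_l|\le(k+l)\delta\qquad(1\le k,l\le\tau+1).\tag{2}$$
Indeed, the case $k=l$ is trivial. For $k>l$, the left side is at most $|la_{k-l}-(k-l)a_l|+l\delta$, and we use induction on $k+l$.

If $\tau<\infty$, let $\beta(x)$ be the value at $\tau$ of the piecewise linear interpolation of $k\mapsto a_k/k$. If $\tau=\infty$, let $\beta(x)=\lim a_k/k$, which exists by (2). In both cases, (2) gives
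$$|\beta(x)-a_k/k|\le2\delta/k\qquad(1\le k\le\tau).\tag{3}$$
Each $a_k$ is continuous in $x$ where it is defined, so $\beta$ is continuous where $v_r>0$. If $v_r(x)=0$, then (3) gives $\limsup_{y\to x}|\beta(y)-\beta(x)|\le4\delta/k$ for every $k$. Thus $\beta$ is continuous there too.

Put $\theta=\tilde\chi\exp(i\beta)$. By (3), $|\theta(x)^k-\tilde\chi(x^k)|\le2\delta$ for $k\le\tau$, which gives the required estimate. In the finite case $c=0$, so $\theta=\tilde\chi$. ∎

### A.3 Pooled Features Determine the Fold

Let $\mathbb D_q=\{z\in\mathbb D:z^q\in[0,1]\}$. Thus $\mathbb D_1=[0,1]$ and $\mathbb D_2=[-1,1]$. We treat four settings together. In each, a *channel* is a continuous map into an allowed range.

| Assumption on the subgroups | Allowed ranges |
|---|---|
| None | $\mathbb D$ |
| Every connected subgroup is trivial | $\mathbb D_q$ for any $q\ge1$ |
| All their elements have order at most two | $\mathbb D_2$ |
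| Every subgroup is trivial | $\mathbb D_1$ |

In each setting, channels include all continuous $[0,1]$-valued functions and are closed under products and complex conjugation. The maps $\theta$ of Lemma 3 have an allowed range. Each range is a disc or a finite tree, hence an absolute retract, so a channel on a closed subset extends to the whole space.

We take limits along an ultrafilter on pairs $(X,Y)$ of multisets. "Almost all" means all pairs in some member of the ultrafilter. Every quantity with values in a compact Hausdorff space has a limit.

**Lemma 4.** *Consider an ultrafilter on $\mathbb N^T\times\mathbb N^T$ such that $\lim\Pi_\phi(X)=\lim\Pi_\phi(Y)$ for every channel $\phi$. Put $s=\lim F(X)$ and $t=\lim F(Y)$. If $1$ is the only idempotent $f$ with $s\in fT$, then $s=t$.*

*Proof.* Taking $\phi=\exp(-\psi)$ shows that $\Sigma_\psi(X)$ and $\Sigma_\psi(Y)$ have the same limit in $[0,\infty]$ for every continuous $\psi\ge0$.

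**Step 1: The total escape rate is finite.** Fix $r>0$ and suppose that $\lim\Sigma_{v_r}(X)=\infty$. For each integer $p\ge1$, choose $X$ with
$$\Delta(F(X),s)\le1/p,\qquad\Sigma_{v_r}(X)\ge pK(1/p)/r .$$
Apply Lemma 1 with $\delta=1/p$ and weights $-v_r(x_i)$. Some element $x$ receives a multiplicity $\kappa$ with $\kappa v_r(x)\ge p/r$, and $\Delta(x^\kappa T,s)\le2/p$.

Let $k$ attain the supremum defining $v_r(x)$, and put $y_p=x^k$. Then $|y_p|>r$. Also $v_r(x)\le1/(rk)$, so $\kappa\ge pk$ and $\Delta(y_p^{\,p}T,s)\le2/p$.

Let $y$ be a cluster point of $(y_p)$. By compactness, $|y|\ge r$ and $s\in y^jT$ for all $j\ge1$. The closure of $\{y^j:j\ge1\}$ contains an idempotent $f$. Again by compactness, $s\in fT$ and $f\in yT$. The hypothesis gives $f=1$, so $y\in H$, a contradiction. Hence $\lim\Sigma_{v_r}(X)<\infty$ for every $r>0$.

**Step 2: Removing the rotation.** Suppose that $s\ne t$. The compact set $\{u\in H:s=ut\}$ does not contain $1$. We can therefore choose finitely many characters $\chi=(\chi_1,\dots,\chi_b)$ such that $\chi(u)\ne(1,\dots,1)$ on this set. On $T\times\mathbb T^b$, define
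$$\Delta'\big((x,\zeta),(y,\xi)\big)=\min\Big\{1,\ \min_{u\in H}\max\big(\Delta(x,uy),\|\zeta-\chi(u)\xi\|_\infty\big)\Big\}.$$
This is the truncated distance between orbits of an isometric action of $H$, and it makes $T\times\mathbb T^b$ a Hölder monoid. The number
$$\epsilon_1=\Delta'\big((s,\zeta),(t,\zeta)\big)$$
is positive and independent of $\zeta$.

Let $\omega$ be the function of Lemma 2 for this monoid. Choose $\eta\in(0,1]$ with
$$3\omega(14\eta)+9\eta<\epsilon_1.\tag{4}$$
Then choose $r\le\eta/2$ small enough for Lemma 3 to apply to every $\chi_j$. Write $v=v_r$ and $\theta=(\theta_1,\dots,\theta_b)$. On $Z=\{v\le\eta\}$, put $g(x)=(x,\theta(x))$. We claim that
$$\Delta'(g(x)^k,g(x)^l)\le\eta+|k-l|\,v(x)\qquad(x\in Z,\ k,l\ge0).\tag{5}$$
By subinvariance, it suffices to treat $l=0$ and $k\ge1$. If $kv(x)>1$, use $\Delta'\le1$. Otherwise, (1) gives $u\in H$ with $\Delta(x^k,u)\le2r\le\eta$, and Lemma 3 gives $\|\theta(x)^k-\chi(u)\|_\infty\le\eta$. This proves (5).

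By Step 1, there is $B>0$ such that $\Sigma_v(X),\Sigma_v(Y)\le B$ for almost all pairs. Put $\Lambda=B/\eta$.

**Step 3: Finitely many types of paths.** For $x\in Z_0=\{0<v\le\eta\}$, define
$$\gamma_x(\tau)=g(x)^{\lfloor\tau/v(x)\rfloor}\qquad(0\le\tau\le\Lambda).$$
We compare these paths in the uniform $\Delta'$-distance. By (5), the values of $\gamma_x$ at times at most $\eta$ apart are within $3\eta$.

Partition $T\times\mathbb T^b$ into finitely many cells of diameter at most $\eta$. Classify $x$ by the cells containing $\gamma_x(j\eta)$ for $0\le j\le\Lambda/\eta$. There are finitely many classes, and two paths in one class are within $7\eta$.

Each $x\in Z_0$ has an open neighborhood in $Z_0$ whose paths are within $3\eta$ of $\gamma_x$. Indeed, for $y$ close to $x$, the exponents at any given time differ by at most one. The finitely many relevant powers of $g(y)$ are within $\eta$ of the same powers of $g(x)$, and (5) contributes at most $2\eta$ more.

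Taking the union of these neighborhoods over each class gives an open cover $U_1,\dots,U_Q$ of $Z_0$ such that
$$\Delta'(\gamma_x(\tau),\gamma_y(\tau))\le13\eta\qquad(x,y\in U_c,\ 0\le\tau\le\Lambda).\tag{6}$$
Let $(\psi_c)$ be a partition of unity subordinate to this cover. Each $v\psi_c$, extended by zero where $v=0$, is continuous on $Z$.

Choose $a_0\in(0,\eta]$ such that $Qa_0B\le\eta^2$ and $a_0$ is smaller than every positive number among the infima $\inf_{U_c}v$.

**Step 4: Removing the elements that escape quickly.** For almost all pairs, at most $4B/a_0$ elements of $X$ and $Y$ together have $v\ge a_0/2$. Fix finitely many disjoint nondegenerate closed intervals in $[a_0/2,a_0]$, more than this number. For almost all pairs, one fixed interval $[a,a']$ contains none of the values of $v$ on $X$ or $Y$.

Split $X$ into $X^-$ and $X^+$, supported on the disjoint closed sets $\{v\le a\}$ and $\{v\ge a'\}$. Split $Y$ in the same way. A channel on either closed set extends to a channel on $T$ that equals $1$ on the other. Hence the equality of limits of pooled features holds separately for $(X^-,Y^-)$ and for $(X^+,Y^+)$.

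The sizes of $X^+$ and $Y^+$ are at most $B/a'$, so each is constant for almost all pairs. List their elements and take limits entrywise. The two limiting finite multisets have the same sum for every continuous $\psi\ge0$, so they coincide. Therefore $\lim F(X^+)=\lim F(Y^+)$. Call this element $p$.

Let $G$ denote the product of $g$ over a multiset, and put $\zeta=\lim\Pi_\theta(X^-)=\lim\Pi_\theta(Y^-)$. Multiplication by $(p,1)$ sends $\lim G(X^-)$ to $(s,\zeta)$ and $\lim G(Y^-)$ to $(t,\zeta)$. By subinvariance,
$$\epsilon_1\le\lim\Delta'\big(G(X^-),G(Y^-)\big).\tag{7}$$

**Step 5: Matching the remaining elements.** Almost all pairs satisfy the preceding conditions and also
$$\sum_c|\Sigma_{v\psi_c}(X^-)-\Sigma_{v\psi_c}(Y^-)|\le\eta .$$
Fix such a pair. Independently give each $x\in X^-$ with $v(x)>0$ the label $c$ with probability $\psi_c(x)$. Let $V_c$ be the sum of $v$ over the elements labeled $c$. Then
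$$\mathbb E\sum_c\big(V_c-\Sigma_{v\psi_c}(X^-)\big)^2\le\sum_{x\in X^-}v(x)^2\le a_0B .$$
By Cauchy–Schwarz, some labeling satisfies $\sum_c|V_c-\Sigma_{v\psi_c}(X^-)|\le\sqrt{Qa_0B}\le\eta$. Label $Y^-$ in the same way, with totals $V_c'$. Then $\sum_c|V_c-V_c'|\le3\eta$.

If a label $c$ is used, then $U_c$ contains a point with $v\le a_0$, so $\inf_{U_c}v=0$. Choose $z_c\in U_c$ with $v(z_c)\le\eta/(|X|+|Y|)$. For $x$ labeled $c$, put $n_x=\lfloor v(x)/v(z_c)\rfloor$. For every $k\ge1$,
$$\Delta'\big(g(x)^k,g(z_c)^{kn_x}\big)\le14\eta+k\big(v(z_c)+v(x)/\Lambda\big).\tag{8}$$
If $kv(x)>\Lambda$, this follows from $\Delta'\le1$. Otherwise, apply (6) at time $kv(x)$. The exponent $\lfloor kv(x)/v(z_c)\rfloor$ differs from $kn_x$ by at most $k$, so (5) gives (8).

Let $N_c$ and $N_c'$ be the sums of $n_x$ over the elements labeled $c$ in $X^-$ and $Y^-$. Apply Lemma 2, using (8) for labeled elements and comparing elements with $v=0$ to the identity by (5). The weights sum to at most $\eta+B/\Lambda=2\eta$, so
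$$\Delta'\Big(G(X^-),\prod_cg(z_c)^{N_c}\Big)\le\omega(14\eta)+2\eta .$$
The same holds for $Y^-$ and $N_c'$.

Rounding gives $\sum_c|N_cv(z_c)-V_c|\le\eta$, and likewise for $N_c'$ and $V_c'$. Hence $\sum_c|N_c-N_c'|v(z_c)\le5\eta$. By (5) and Lemma 2,
$$\Delta'\Big(\prod_cg(z_c)^{N_c},\prod_cg(z_c)^{N_c'}\Big)\le\omega(14\eta)+5\eta .$$
Thus $\Delta'(G(X^-),G(Y^-))\le3\omega(14\eta)+9\eta$ for almost all pairs. This contradicts (4) and (7). ∎

### A.4 Proof of Theorem 1

We prove the following in each of the four settings of Appendix A.3:

> $(\star)$ Every coordinate of $F$ is a uniform limit on $\mathbb N^S$ of finite linear combinations of functions $\Pi_\phi$, where $\phi$ is a channel on $S$.

The first setting gives Theorem 1, using Proposition 1 for its last sentence.

Adjoin an identity to $S$ at a point of $\mathbb R^d\setminus S$, and call the result $S^1$. Define
$$\Delta(x,y)=\min\Big\{1,\sup_{z\in S^1}\|xz-yz\|\Big\}.$$
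This is subinvariant. Since the new point is isolated, $\min\{1,\|x-y\|\}\le\Delta(x,y)\le C'\|x-y\|^\alpha$ for some $C'$. So $S^1$ is a compact Hölder monoid, and $\Delta$ induces its topology.

Let $\mathcal A$ be the set of channels on $S$. Let $\Omega$ be the closure of
$$\big\{\big((\Pi_\phi(X))_{\phi\in\mathcal A},\,F(X)\big):X\in\mathbb N^S\big\}$$
in the compact space $\mathbb D^{\mathcal A}\times S$. We claim that $\Omega$ is the graph of a function.

Suppose that $(p,s),(p,t)\in\Omega$. There is an ultrafilter on pairs $(X,Y)$ along which both feature vectors tend to $p$, while $F(X)\to s$ and $F(Y)\to t$.

The idempotents $f\in S^1$ with $fs=s$ form a nonempty compact set $E$ that is closed under multiplication. By the finite intersection property, some $e\in E$ satisfies $ef=e$ for all $f\in E$.

Consider the monoid $T=eS^1$, whose identity is $e$. Its group of invertible elements is either trivial or a subgroup of $S$. If $f\in T$ is idempotent and $s\in fT$, then $f\in E$, so $f=ef=e$. For each channel $\phi$ on $T$, the map $x\mapsto\phi(ex)$ is a channel on $S$.

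Lemma 4 therefore applies after all elements of $X$ and $Y$ are multiplied by $e$. It gives $s=et$. By symmetry, $t=e's$ for an idempotent $e'$ with $e't=t$. Consequently,
$$t=e's=e'et=et=s .$$

Since $\Omega$ is a compact graph, it is the graph of a continuous function on its projection $P\subset\mathbb D^{\mathcal A}$. We have $\Pi_\phi\Pi_{\phi'}=\Pi_{\phi\phi'}$ and $\overline{\Pi_\phi}=\Pi_{\bar\phi}$. Hence the linear span of the coordinate functions on $P$ is an algebra closed under conjugation. It contains the constants and separates points. The Stone–Weierstrass theorem gives $(\star)$. ∎

### A.5 Proof of Theorem 2

**Sufficiency.** Assume condition 1. By $(\star)$, it suffices to approximate $\Pi_\phi$ through sum pooling when $\phi:S\to\mathbb D_q$ is continuous.

Fix $\delta\in(0,1)$ and put $\ell=\log\max(|\phi|,\delta)$. On the closed set $\{|\phi|\ge\delta\}$, the argument of $\phi$ is locally constant. Extend it to a continuous function $\vartheta:S\to\mathbb R$.

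If every element of $X$ lies in this closed set, then
$$\Pi_\phi(X)=\exp\big(\Sigma_\ell(X)+i\Sigma_\vartheta(X)\big).$$
Otherwise both sides have modulus at most $\delta$. The error is thus at most $2\delta$ for all $X$. This proves condition 2, and Proposition 1 gives conditions 3 and 4.

**Necessity.** It suffices to prove the last assertion of the theorem when condition 1 fails. We use the following result.

> **Theorem (Stromquist and Woodall, 1985).** Given $m$ non-atomic Borel probability measures on a compact interval and $\lambda\in[0,1]$, some union of at most $m$ intervals has measure $\lambda$ under each of them.

Let $\Gamma$ be the closure of a nontrivial connected subgroup. Choose a continuous homomorphism $\gamma:\mathbb R\to\Gamma$ with $\gamma(1)\ne\gamma(0)$, and put
$$\epsilon_0=\tfrac12\min_{h\in\Gamma}\|\gamma(1)h-h\|>0 .$$
We construct multisets $X,Y$ over $\Gamma$, both of size $D+1$, that have equal pooled features and satisfy $F(X)=\gamma(1)F(Y)$. The network then errs by at least $\epsilon_0$ on one of them.

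For each product channel that vanishes somewhere on $\Gamma$, place one of its zeros in both multisets. For each maximum channel, place one of its maximizers on $\Gamma$ in both. These channels will agree whatever else is added from $\Gamma$.

Let $D'$ channels remain. Each remaining product channel has constant sign on $\Gamma$. For multisets of equal size, we may therefore replace it by the sum of the logarithm of its absolute value. We now have a continuous map $\psi:\Gamma\to\mathbb R^{D'}$ whose sums must be matched using $D'+1$ further elements on each side.

The path $p(t)=\psi(\gamma(t))$ is bounded. For an integer $N\ge1$, approximate it within $1/N$ on $[0,N]$ by a piecewise linear path $\tilde p$. Choose $C_N$ so large that all the measures $(\tilde p_c'(t)+C_N)\,dt$ are positive. Apply the cited theorem with $\lambda=1/N$ to these measures and $dt$, after normalization.

Adding degenerate intervals if necessary, we obtain $D'+1$ intervals $[a_i,b_i]$ with
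$$\sum_i(b_i-a_i)=1,\qquad\sum_i\big(\tilde p(b_i)-\tilde p(a_i)\big)=\frac{\tilde p(N)-\tilde p(0)}N .$$
The multisets $\{\gamma(b_i)\}$ and $\{\gamma(a_i)\}$ therefore have folds that differ by the factor $\gamma(1)$, and $\psi$-sums that differ by $O(1/N)$. Let $N\to\infty$ along a convergent subsequence in the compact space $\Gamma^{2(D'+1)}$. The limiting multisets, together with the $D-D'$ common elements, are the required $X$ and $Y$. ∎

### A.6 Proof of Theorem 3

Sufficiency is $(\star)$ in the last two settings, after taking real parts of the coefficients.

For necessity, let $q=1$ for features in $[0,1]$ and $q=2$ for features in $[-1,1]$. Suppose that $g$ lies in a closed subgroup $\Gamma$ and that $g^q$ is not its identity. The vectors $\phi(g)^{qn}$ converge as $n\to\infty$, so the outputs of the network on $qn$ copies of $g$ converge. However,
$$\|g^{q(n+1)}-g^{qn}\|\ge\min_{h\in\Gamma}\|g^qh-h\|>0 .$$
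Every such network thus has worst-case error at least half of this minimum. ∎

### A.7 Proof of Proposition 2

Let $\mathcal C$ be the set of sequences $A=(A_n)_{n\ge2}$ with $A_n\subset\{1,\dots,n\}$. With the product topology it is a Cantor set, which we embed in $\mathbb R$. Put
$$\sigma_n(A)=\frac{\log\max(|A_n|,1)}{\log n},\qquad S=\{(t,A)\in[0,1]\times\mathcal C:\sigma_n(A)\le t\text{ for all }n\}.$$
The set $S$ is compact. Define
$$(t,A)(u,B)=\Big(\max\big\{t,u,\sup_n\sigma_n(A\cup B)\big\},\ A\cup B\Big).$$
This is commutative, and it is associative because each $\sigma_n$ is monotone. Since $\sigma_n(A\cup B)\le\max(t,u)+\log2/\log n$, truncating the supremum gives continuous functions that converge uniformly to the first coordinate. Hence the operation is continuous.

Let $X_n$ consist of the $n$ points $(0,A)$ for which $A_n$ is a singleton and all other entries are empty. The first coordinate of $F(X_n)$ is $1$.

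Fix $\delta>0$ and apply Lemma 1, with zero weights, to the encoded elements in $\mathbb D^D$ with the maximum metric. We obtain a multiset $Y_n$ that uses at most $K(\delta)$ distinct elements of $X_n$ and satisfies $\|\Pi_\phi(X_n)-\Pi_\phi(Y_n)\|_\infty\le\delta$. The first coordinate of $F(Y_n)$ is at most $\log K(\delta)/\log n$.

Let $n\to\infty$ and then $\delta\to0$. Since $\rho$ is uniformly continuous on $\mathbb D^D$, the worst-case error is at least $1/2$. ∎

### A.8 Proof of Theorem 4

**Upper bound.** Give $S\times M\subset\mathbb R^{2d}$ the product operation and the norm $\max(\|x\|,\|x'\|)$. Let $\Delta$ be the supremum of the distances between two points and between all their common translates. This metric is subinvariant and lies between the norm distance and $L$ times that distance.

Let $X=\{x_i\}$. The products of at most $|X|$ of the pairs $(x_i,x_i)$ form a $(4LR,2d)$-small set. Apply Lemma 1 with unit weights and $\delta=\epsilon$. It leaves $q\le K$ elements, whose multiplicities are powers of two with sum at most $n$.

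Let $y_j$ and $y_j'$ be the corresponding powers under $\circ$ and $*$. Then
$$\|F(X)-y_1\circ\cdots\circ y_q\|\le\epsilon,\qquad\|F_*(X)-y_1'*\cdots*y_q'\|\le\epsilon .$$
Each $y_j$ and each partial fold $y_1\circ\cdots\circ y_j$ has norm at most $R$. By condition 1, consecutive terms of the sequence
$$(y_1\circ\cdots\circ y_j)*y_{j+1}*\cdots*y_q\qquad(j=1,\dots,q)$$
differ by at most $L\epsilon$. By condition 2, replacing one $y_j$ by $y_j'$ in a $*$-fold also changes it by at most $L\epsilon$. The total error is at most $2\epsilon+(2q-1)L\epsilon\le(2K+1)L\epsilon$.

**Optimality.** Let $k\ge2$ and $\epsilon=5^{-k}/k$. Let $\mathcal K=S=M$ consist of the pairs $(u,t)$ with $u\in\{0,1,2\}^k\setminus\{0\}$, where $t=0$ if $u$ has an entry $2$, and $0\le t\le(\sum_ju_j-1)\epsilon$ otherwise. Embed this set in the unit disc by
$$(u,t)\mapsto\Big(\sum_ju_j5^{-j},\ t\Big).$$

Both operations send $u,u'$ to $\min(u+u',2)$, taken entrywise. If this vector has an entry $2$, the second coordinate is $0$. Otherwise it is $t+t'$ for $\circ$ and $t+t'+\epsilon$ for $*$. Both operations preserve $S$ and are commutative. They are associative because an entry $2$ never disappears.

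Suppose that $u$ and $u'$ first differ at index $j$. Their embedded first coordinates differ by at least $\max(5^{-j}/2,5^{-k})$. After a common translation, the first coordinates differ by at most $\frac52\,5^{-j}$ and the second by at most $5^{-k}$. If $u=u'$, a translation does not increase the distance. Hence all translations are $6$-Lipschitz.

The operations differ by at most $\epsilon$ on pairs. They agree on all powers, since every square has an entry $2$. On the $k$ elements $(e_j,0)$, where $e_j$ is the $j$-th unit vector, their folds differ by $(k-1)\epsilon$. Since $\ln(1/\epsilon)\le2k$, this is at least $\frac14\epsilon\ln(1/\epsilon)$. ∎
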